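# A multiplier rule for pessimistic trilevel optimization under linear independence and quadratic growth at a single parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth trilevel problems in which the lower level is convex and satisfies Slater's condition, and the top level is pessimistic about the middle level. We prove an exact multiplier rule with $n+1$ worst-case reactions, where $n$ is the top-level dimension. Besides a compactness condition and regularity of the top-level constraints, it assumes linear independence of the active constraints and quadratic growth of the middle-level problem. These two properties are required only at the worst-case reactions to the optimal decision itself. The reactions may be nonisolated, and no Aubin property or calmness is assumed. For analytic middle- and lower-level problems with a fixed, compact and regular feasible set, quadratic growth is also necessary for the rule to hold for all objectives. A Fritz John version of the rule covers infima that are not attained.

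*Keywords:* Pessimistic trilevel optimization, optimality conditions, quadratic growth, complementarity constraints.

*2020 MSC:* 90C46, 90C33, 90C31.

## 1. Introduction

In a trilevel problem three decision makers choose $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $z\in\mathbb R^p$ in turn. We study the model PTOPM of Li, Wan, Chen and Zhao [9]:

$$\min_x\ \varphi(x):=\sup\{f_1(x,y,z):(y,z)\in\psi(x)\}\quad\text{s.t. } x\in X:=\{x:g_1(x)\le0\},\tag{1.1}$$

where $\psi(x)$ is the solution set of the middle-level problem

$$\min_{y,z}\ f_2(x,y,z)\quad\text{s.t. } g_2(x,y,z)\le0,\ z\in\psi(x,y),\tag{1.2}$$

and $\psi(x,y)$ is the solution set of the lower-level problem

$$\min_z\ f_3(x,y,z)\quad\text{s.t. } g_3(x,y,z)\le0.\tag{1.3}$$

Here $g_i$ takes values in $\mathbb R^{q_i}$, and we set $\varphi(x)=+\infty$ if $\psi(x)=\emptyset$. Solutions of the middle-level problem are called *reactions*.

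The main result of [9] (Theorems 3.6 and 3.9 there) is a multiplier rule with $2(n+1)$ reactions, derived under the Aubin property of the reaction map. It requires $\nabla_{y,z}f_1$ to be a multiple of $\nabla_{y,z}f_2$ at worst-case reactions. Example 3.9 shows that this can fail under the stated hypotheses.

The closest other results concern pessimistic bilevel programs.

- Dempe, Mordukhovich and Zemkoho [5, 6] impose qualifications that make $\varphi$ Lipschitz continuous. They use either calmness of the value function constraint or the KKT system of a convex follower.
- The stationarity conditions of Benchouk et al. [1] and of Stein and Zemkoho [16] concern convex followers.
- Chen, Li and So [3] treat nonconvex unconstrained followers under a gradient error bound that is uniform in $x$.
- Yang, Jiang and Yue [18] construct a conservative field for $\varphi$ when the follower has a fixed convex feasible set and satisfies a uniform residual bound.

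In PTOPM, the follower (1.2) is a nonconvex program with complementarity constraints that depend on $x$.

We obtain an exact rule from quadratic growth at the single parameter $\bar x$ (Theorem 3.8). For unconstrained $C^2$ problems, quadratic growth is equivalent to a gradient error bound [12]. With constraints, it implies neither an error bound for the stationarity system nor calmness of the value function constraint (Example 3.10). The rule therefore does not follow by applying a calmness-based result to either reformulation. It uses $n+1$ reactions, which is optimal, and has no value function terms. Theorem 3.12 shows that, for analytic data with fixed regular constraints, the growth assumption cannot be weakened. Theorem 3.7 gives a Fritz John version for unattained infima, where $\varphi$ may be discontinuous.

Our hypotheses are not contained in those of [9]. Besides growth, we need one more derivative, and at worst-case reactions we need linear independence in place of the regularity conditions of [9]. Example 3.11 shows that those conditions would not suffice.

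Throughout the paper we assume:

**(H1)** $f_1,g_1$ are $C^1$, $f_2,g_2$ are $C^2$, and $f_3,g_3$ are $C^3$.

**(H2)** $f_3$ and the components of $g_3$ are convex in $z$. Slater's condition holds for (1.3) whenever $x\in X$ and $g_2(x,y,z)\le 0$ for some $z$.

Section 2 collects known tools. Section 3 contains the optimality conditions and their sharpness, and Section 4 deals with existence.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\operatorname{co}$ for the convex hull and $\bar\partial$ for the Clarke subdifferential. For a vector-valued map, $\nabla$ denotes the Jacobian.

**Definition 2.1.** The tangent cone $T_X(\bar x)$ consists of all $d$ for which there are $t_k\downarrow0$ and $x_k\in X$ with $x_k=\bar x+t_kd+o(t_k)$. The top level is *regular* at $\bar x$ if the conditions $\beta\ge0$, $\beta^\top g_1(\bar x)=0$ and $\nabla g_1(\bar x)^\top\beta=0$ imply $\beta=0$.

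This is the Mangasarian–Fromovitz condition. Under it, $T_X(\bar x)$ is the polar of
$$N:=\{\nabla g_1(\bar x)^\top\beta:\ \beta\ge0,\ \beta^\top g_1(\bar x)=0\}.$$

**Proposition 2.2** ([4]).

(i) *For locally Lipschitz functions, $\bar\partial(h_1\pm h_2)\subset\bar\partial h_1\pm\bar\partial h_2$. If $u$ maximizes such a function $h$ on a closed convex set, then $\bar\partial h(u)$ meets the normal cone of that set at $u$.*

(ii) *Let $q$ be continuous on a nonempty compact set $Q$. Then $h\mapsto\max_{u\in Q}\{h^\top u-q(u)\}$ is convex and Lipschitz, and its subdifferential is the convex hull of the maximizers.*

**Proposition 2.3** ([13]). *Linear images and finite sums of convex polyhedra are convex polyhedra, and hence closed. A convex cone is polyhedral if and only if it is finitely generated.*

**Proposition 2.4** (Luo and Sturm [11]). *Let $q$ be a quadratic function whose zero set $Z$ in a polytope $Q$ is nonempty. Then $\operatorname{dist}(u,Z)\le C|q(u)|^{1/2}$ on $Q$ for some $C$.*

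**Proposition 2.5.**

(i) ([15, Chapter VI]) *Let $\delta$ be the distance to a nonempty closed set. Off that set there is a $C^\infty$ function $\Delta$ with $c_1\delta\le\Delta\le c_2\delta$ and $|\partial^j\Delta|\le C_j\delta^{1-|j|}$ for every multi-index $j$, with positive constants.*

(ii) ([17]) *Globally subanalytic sets include the compact semianalytic sets and are stable under first-order definitions. Such a subset of $\mathbb R$ is a finite union of points and intervals. A positive globally subanalytic function on $(0,r_0)$ is asymptotic to $Cr^\rho$ as $r\downarrow0$, for some $C>0$ and $\rho\in\mathbb Q$.*

## 3. Necessary optimality condition

**Definition 3.1.** A point $\bar x\in X$ is a *relaxed local solution with value $\alpha$* if
$$\alpha=\liminf_{x\to\bar x,\ x\in X}\varphi(x)$$
is finite (the choice $x=\bar x$ is allowed) and $\varphi(x)\ge\alpha$ for all $x\in X$ near $\bar x$. If also $\varphi(\bar x)=\alpha$, then $\bar x$ is a *local pessimistic solution*.

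Local pessimistic solutions are the local minimizers of $\varphi$, as in [9]. Relaxed local solutions are the local minimizers of its lower semicontinuous hull. Such regularizations are a known response to nonattainment; see [10].

As in [9], we replace (1.3) by its KKT system. Put $w=(y,z,\lambda)$, $F(x,w)=f_1(x,y,z)$, $f(x,w)=f_2(x,y,z)$ and

$$G=\big(g_2,\ \nabla_zf_3+\nabla_zg_3^\top\lambda,\ g_3,\ -\lambda\big),$$
$$D=\mathbb R_-^{q_2}\times\{0\}^p\times\{(a,b)\in\mathbb R_-^{q_3}\times\mathbb R_-^{q_3}:a^\top b=0\}.$$

Let $S(x)=\{w:G(x,w)\in D\}$. Let $\psi_{kkt}(x)$ be the set of minimizers of $f(x,\cdot)$ on $S(x)$. Let $\psi_{pmk}(x)$ be the set of maximizers of $F(x,\cdot)$ on $\psi_{kkt}(x)$; these are the *worst-case reactions*. By (H2), $\psi(x)$ is the projection of $\psi_{kkt}(x)$ for $x\in X$. Hence $F(x,w)=\varphi(x)$ for $w\in\psi_{pmk}(x)$.

Fix $\bar x\in X$. Write $M=\psi_{kkt}(\bar x)$, which is closed, and let $v$ be the value of $f(\bar x,\cdot)$ on $M$.

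We call the components $g_3^j$ and $-\lambda_j$ of $G$ *partners*. At $w\in M$, an index $i$ is *active* if $G_i(\bar x,w)=0$. It is *fixed* if it belongs to the second block of $G$ or has an inactive partner.

**Definition 3.2.** A point $w\in M$ satisfies *LICQ* if the gradients $\nabla_wG_i(\bar x,w)$, $i$ active, are linearly independent. It satisfies *quadratic growth* if, for some $c>0$,
$$f(\bar x,w')\ge v+c\operatorname{dist}(w',M)^2\quad\text{for all } w'\in S(\bar x)\text{ near }w.$$

Under LICQ there is a unique $\eta=\eta(w)$, vanishing at inactive indices, such that $L=f+\eta^\top G$ satisfies $\nabla_wL(\bar x,w)=0$ (see Lemma 3.4). In the next definition all derivatives are taken at $(\bar x,w)$ with this $\eta$.

**Definition 3.3.** Let $w\in M$ satisfy LICQ. A triple $(\sigma,\mu,\nu)$ with $\sigma\ge0$ is *adjoint* at $w$ if

$$\sigma\nabla_wF=\nabla^2_{ww}L\,\mu+\nabla_wG^\top\nu,\tag{3.1}$$
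$$\nu_i=0\ \text{ if $i$ is inactive},\qquad \nabla_wG_i^\top\mu=0\ \text{ if $i$ is fixed or }\eta_i\ne0.\tag{3.2}$$

A pair of partners is *doubly degenerate* if both are active and both have $\eta$-component zero. An adjoint triple is *signed* if

$$\nu_i\,\nabla_wG_i^\top\mu\ge0\quad\text{for all $i$ outside the doubly degenerate pairs}.\tag{3.3}$$

We set
$$\zeta(w;\sigma,\mu,\nu)=\sigma\nabla_xF-\nabla^2_{xw}L\,\mu-\nabla_xG^\top\nu,\qquad \xi(w)=\nabla_xL .$$

In the terminology of [14], (3.2) is a condition of weak stationarity type, and (3.3) is of C-stationarity type.

We begin with a standard change of variables that makes the feasible set independent of $x$. Let $w^0\in M$ satisfy LICQ, with active set $A$. Complete $G_A(x,w)$ by linear functions of $w$ to coordinates $u=\Phi(x,w)$. By the inverse function theorem, there is a $C^2$ inverse $w=\Psi(x,u)$ for $x$ near $\bar x$ and $u$ in an open ball $U_0$ around $\Phi(\bar x,w^0)$. After shrinking the neighborhoods,
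$$\Psi(x,u)\in S(x)\iff u\in P.$$
Here $P$ is a fixed product of copies of $\mathbb R$, $\{0\}$, $\mathbb R_-$ and $\{(a,b)\in\mathbb R^2_-:ab=0\}$. We call this a *chart at $w^0$*, and write $\tilde f(x,u)=f(x,\Psi(x,u))$ and $\tilde F(x,u)=F(x,\Psi(x,u))$.

**Lemma 3.4.** *Let $\bar u\in U_0$ and $\bar w=\Psi(\bar x,\bar u)\in M$, and take derivatives at $(\bar x,\bar u)$. Then $\eta_i(\bar w)=-\partial\tilde f/\partial u_i$ for $i\in A$, and $\xi(\bar w)=\nabla_x\tilde f$.*

*Suppose further that $\nabla_u\tilde F=\nabla^2_{uu}\tilde f\,\tilde\mu+\tilde\nu$, with $\tilde\nu$ supported in $A$. Put $\mu=\nabla_u\Psi\,\tilde\mu$, and let $\nu$ equal $\tilde\nu$ on $A$ and zero elsewhere. Then (3.1) holds with $\sigma=1$, we have $\nabla_wG_i^\top\mu=\tilde\mu_i$ for $i\in A$, and*
$$\zeta(\bar w;1,\mu,\nu)=\nabla_x\tilde F-\nabla^2_{xu}\tilde f\,\tilde\mu .$$

*Proof.* The point $\bar u$ minimizes $\tilde f(\bar x,\cdot)$ on $P\cap U_0$. So $\partial\tilde f/\partial u_i=0$ for the added coordinates and for indices inactive at $\bar w$. Define $\eta$ by the stated formula on $A$ and by zero elsewhere. Then
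$$\tilde f(x,u)+\eta_A^\top u_A=L(x,\Psi(x,u)),$$
which gives $\nabla_wL=0$. Uniqueness of $\eta$ follows from LICQ.

Put $J=\nabla_u\Psi$ and $Q=\nabla_x\Psi$. Differentiating the same identity gives
$$\nabla_x\tilde f=\nabla_xL,\quad \nabla^2_{uu}\tilde f=J^\top\nabla^2_{ww}L\,J,\quad \nabla^2_{xu}\tilde f=(\nabla^2_{xw}L+Q^\top\nabla^2_{ww}L)J.$$
Since $G_A(x,\Psi(x,u))=u_A$, the matrix $\nabla_wG_A\,J$ is the projection onto the coordinates in $A$, and $\nabla_wG_A\,Q=-\nabla_xG_A$. Thus $\nabla_wG_A\,\mu=\tilde\mu_A$ and $\tilde\nu=J^\top\nabla_wG^\top\nu$. Cancelling $J^\top$ in the assumed equation gives (3.1). Finally,
$$\nabla_x\tilde F-\nabla^2_{xu}\tilde f\,\tilde\mu=\nabla_xF-\nabla^2_{xw}L\,\mu+Q^\top\nabla_wG^\top\nu=\zeta(\bar w;1,\mu,\nu).\qquad\square$$

The next theorem is the main step. Its proof uses the difference quotient of the optimal values of $f$ and $f-\varepsilon F$. This perturbation goes back to Molodtsov (see [16]), and the quotient is used in [8, 18]. We take $\varepsilon$ proportional to the step in $x$. We also add a weak proximal term, which limits the motion of minimizers along $M$.

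**Theorem 3.5.** *Let $w^0\in M$ satisfy LICQ and quadratic growth. Then there are a neighborhood $O$ of $w^0$ and a constant $K$ with the following property.*

*Let $\bar w\in M\cap O$ be a local maximizer of $F(\bar x,\cdot)$ on $M$. Suppose that*
$$t_k\downarrow0,\quad x_k=\bar x+t_kd+o(t_k),\quad \psi_{kkt}(x_k)\ni w_k\to\bar w,\quad F(x_k,w_k)\ge F(\bar x,\bar w).$$
*Then the inequality $\zeta(\bar w;1,\mu,\nu)^\top d\ge0$ holds*

(a) *for some signed adjoint triple $(1,\mu,\nu)$ at $\bar w$;*

(b) *for some adjoint triple $(1,\mu,\nu)$ at $\bar w$ with $|\mu|+|\nu|\le K$.*

*Proof.* Work in a chart at $w^0$ and drop the tildes. Put $f_0=f(\bar x,\cdot)$, $F_0=F(\bar x,\cdot)$ and $M_0=\{u\in P\cap U_0:f_0(u)=v\}$.

The chart is locally bi-Lipschitz. So there are $c>0$ and a smaller concentric open ball $U_1$ with
$$f_0(u)\ge v+c\operatorname{dist}(u,M_0)^2\qquad(u\in P\cap U_1).$$
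Let $\ell>0$ be a Lipschitz constant of $F_0$ on $U_1$. Set $K_0=6\ell/c$ and $O=\Psi(\bar x,U_1)$.

Let $\bar u$ and $u_k$ be the coordinates of $\bar w$ and $w_k$, and let $U\subset U_1$ be a closed ball around $\bar u$. For large $k$, the point $u_k$ minimizes $f(x_k,\cdot)$ on $P\cap U$. Put
$$\alpha=F_0(\bar u),\quad a=\nabla F_0(\bar u),\quad H=\nabla^2f_0(\bar u),$$
$$b=-\nabla^2_{ux}f(\bar x,\bar u)d,\quad e=\nabla_xF(\bar x,\bar u)^\top d.$$

Let $\mathcal L$ be the linear space of pairs $(\mu,\nu)$ such that

- $\nu_i=0$ for the added coordinates and for indices inactive at $\bar w$;
- $\mu_i=0$ if $i$ is fixed at $\bar w$ or $\eta_i(\bar w)\ne0$.

Let $\mathcal C\subset\mathcal L$ be defined by $\mu_i\nu_i\ge0$ outside the doubly degenerate pairs. It is a finite union of polyhedral convex cones. By Lemma 3.4, it suffices to solve

$$H\mu+\nu=a,\qquad b^\top\mu\ge-e\tag{3.4}$$

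once in $\mathcal C$, and once in $\mathcal L$ with $|\mu|\le2K_0$. Indeed, $a$, $H$ and $\nabla_u\Psi$ are bounded for $\bar u\in U_1$, so the latter bound yields $K$.

*Step 1: the points $u_k$.* We use the argument of [2, Proposition 4.32]. Let $\hat u_k$ be a point of $M_0$ nearest to $u_k$, and put $\delta_k=|u_k-\hat u_k|$. The function $f(x_k,\cdot)-f_0$ is $O(t_k)$-Lipschitz on $U$, and $f(x_k,u_k)\le f(x_k,\hat u_k)$. Hence
$$c\delta_k^2\le f_0(u_k)-v\le O(t_k)\delta_k.$$
Together with $F(x_k,u_k)\ge\alpha$, this gives

$$\delta_k=O(t_k),\qquad f_0(u_k)\le v+O(t_k^2),\qquad F_0(u_k)\ge\alpha-et_k-o(t_k).\tag{3.5}$$

Put
$$b_k=\nabla f_0(u_k)-\nabla_uf(x_k,u_k),\qquad r_k(u)=f(x_k,u)-f_0(u)+b_k^\top u .$$
By continuity of $\nabla^2_{ux}f$, we have $b_k/t_k\to b$, and $r_k$ is $o(t_k)$-Lipschitz on balls of radius $O(t_k)$ around $u_k$.

*Step 2: perturbed problems.* Put $R=2|b|+2+(|e|+1)/K_0$. Fix $\theta\in(0,1)$ with $\kappa:=\theta^4\le c/2$. For $\varepsilon\in\{0,\theta t_k\}$ define
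$$V_k(h,\varepsilon)=\min_{u\in P\cap U}\big\{f_0(u)+r_k(u)+\kappa|u-u_k|^2-h^\top u-\varepsilon F_0(u)\big\}.$$

Below, $C$ denotes constants independent of $\theta$ and $k$. All estimates hold for $k$ large, depending on $\theta$. They are uniform over $|h|\le Rt_k$ and over all minimizers.

Let $u$ be a minimizer, and put $\rho=|u-u_k|$. Compare $u$ with $u_k$ and use $f(x_k,u)\ge f(x_k,u_k)$. This gives

$$\kappa\rho^2\le(h-b_k)^\top(u-u_k)+\varepsilon\big(F_0(u)-F_0(u_k)\big).\tag{3.6}$$

So $\rho\le Ct_k/\kappa$, and $r_k(u)-r_k(u_k)=o(t_k^2)$. Make the same comparison again, now using $f_0(u)\ge v$ and (3.5):

$$\kappa\rho^2\le Ct_k^2+h^\top(u-u_k)+\varepsilon\big(F_0(u)-F_0(u_k)\big).\tag{3.7}$$

The right side is at most $Ct_k^2+(|h|+\varepsilon\ell)\rho$. Therefore
$$\kappa\rho\le|h|+\varepsilon\ell+\sqrt{C\kappa}\,t_k\le|h|+C\theta t_k .$$

Let $\hat u\in M_0$ be nearest to $u$, and put $\delta=|u-\hat u|\le\rho+\delta_k$. Comparing $u$ with $\hat u$ gives
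$$c\delta^2\le\big(|h|+\varepsilon\ell+o(t_k)\big)\delta+\kappa\delta(\delta+2\rho).$$
Hence $c\delta/2\le3|h|+C\theta t_k$. Since $\hat u\to\bar u$, local maximality gives $F_0(\hat u)\le\alpha$. Thus there is $C_1>0$, independent of $\theta$ and $k$, with

$$F_0(u)\le\alpha+K_0|h|+C_1\theta t_k.\tag{3.8}$$

Now define
$$E_k(h)=\frac{V_k(h,0)-V_k(h,\theta t_k)}{\theta t_k},\qquad \tau=-e-2C_1\theta,$$
and assume $2C_1\theta\le1$. If $u$ is a minimizer for $(h,\theta t_k)$, then $E_k(h)\le F_0(u)$. Since $u_k$ is a minimizer for $(b_k,0)$, we also have $E_k(b_k)\ge F_0(u_k)$. By (3.5) and (3.8),

$$E_k(h)\le\alpha+K_0|h|+C_1\theta t_k\quad(|h|\le Rt_k),\qquad E_k(b_k)-\tau t_k>\alpha+C_1\theta t_k.\tag{3.9}$$

*Step 3: difference quotients of minimizers.* Let $u$ and $u'$ be minimizers for $(h,\theta t_k)$ and $(h,0)$. Let $\pi$ and $\pi'$ be the negative gradients of the respective objectives at these points. As $k\to\infty$, both points tend to $\bar u$, so they are interior to $U$. Both $\pi$ and $\pi'$ tend to $-\nabla f_0(\bar u)$. We call
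$$(\mu,\nu)=\frac{(u-u',\ \pi-\pi')}{\theta t_k}$$
a *quotient at $h$*. We have $|\mu|\le C/(\kappa\theta)$, so subtracting the two gradients gives

$$H\mu+2\kappa\mu+\nu=a+o(1)\qquad(k\to\infty).\tag{3.10}$$

We claim that every quotient lies in $\mathcal C$.

An added coordinate, or a coordinate with $u_i<0$, can be varied in both directions within $P$. Then $\pi_i=0$, and the same holds for $u'$ and $\pi'$. This gives the conditions on $\nu$ in $\mathcal L$. It also shows that $\eta_i(\bar w)\neq0$ forces $u_i=u_i'=0$. Fixed coordinates vanish on $P$ near $\bar u$. Hence $(\mu,\nu)\in\mathcal L$.

It remains to check the sign at an index $i$ that is active, is not fixed, has $\eta_i(\bar w)=0$, and lies in no doubly degenerate pair. Either $i$ belongs to $g_2$, or its partner $j$ has $\eta_j(\bar w)\ne0$, so that $u_j=u'_j=0$. In both cases the $i$th coordinate of $u$ or $u'$ can range over $\mathbb R_-$ within $P$. So $\pi_i,\pi_i'\ge0$ and $\pi_iu_i=\pi'_iu'_i=0$. Consequently
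$$(u_i-u_i')(\pi_i-\pi_i')=-u_i\pi_i'-u_i'\pi_i\ge0,$$
which proves the claim.

*Step 4: proof of* (a). Take $h=sb_k$ with $s\in[0,1]$. Add $s$ times (3.6) to $1-s$ times (3.7). The terms containing $b_k$ cancel. By (3.5) and (3.8), $F_0(u)-F_0(u_k)\le Ct_k$. Hence $\kappa\rho^2\le Ct_k^2$, and every quotient at $sb_k$ satisfies
$$|\mu|\le C\theta^{-3},\qquad \kappa|\mu|\le C\theta .$$

By (3.9), $E_k(b_k)-E_k(0)>\tau t_k$. The two functions $s\mapsto V_k(sb_k,\varepsilon)$ are Lipschitz. So there is $s\in(0,1)$ at which both are differentiable and $\frac{d}{ds}E_k(sb_k)\ge\tau t_k$. By Proposition 2.2(ii), this derivative equals $b_k^\top\mu$ for any quotient at $sb_k$.

Taking $k$ large and using (3.10), we obtain $(\mu,\nu)\in\mathcal C$ with
$$|H\mu+\nu-a|\le C\theta,\qquad b^\top\mu\ge-e-C\theta .$$
Since $\theta$ is arbitrarily small, $(a,-e)$ lies in the closure of
$$\{(H\mu+\nu,\ b^\top\mu-r):(\mu,\nu)\in\mathcal C,\ r\ge0\}.$$
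This set is closed by Proposition 2.3. Thus (3.4) has a solution in $\mathcal C$.

*Step 5: proof of* (b). We combine the mean value argument with a Pasch–Hausdorff regularization. Maximize
$$\Theta(h,s)=E_k(h)-2K_0|h-sb_k|-s\tau t_k\quad\text{over } |h|\le Rt_k,\ 0\le s\le1.$$

By (3.9), $\Theta(b_k,1)>\alpha+C_1\theta t_k\ge\Theta(h,0)$. If $|h|=Rt_k$, then $|b_k|\le(|b|+1)t_k$ and $|\tau|\le|e|+1$ give
$$\Theta(h,s)\le\alpha+C_1\theta t_k+t_k\big(-K_0R+2K_0(|b|+1)+|e|+1\big)=\alpha+C_1\theta t_k.$$
So a maximizer has $|h|<Rt_k$ and $s>0$.

By Proposition 2.2(i), there are $\mu\in\bar\partial E_k(h)$ and a vector $\omega$ with $|\omega|\le1$ such that $\mu=2K_0\omega$ and $2K_0b_k^\top\omega-\tau t_k\ge0$. That is,
$$|\mu|\le2K_0,\qquad b_k^\top\mu\ge\tau t_k.$$

By Proposition 2.2, $\mu$ is a convex combination of first components of quotients at $h$. Let $\nu$ be the same combination of their second components. Then $(\mu,\nu)\in\mathcal L$, and (3.10) still holds. These pairs are bounded independently of $\theta$ for large $k$. Letting $k\to\infty$ and then $\theta\to0$ along subsequences gives (3.4) with $|\mu|\le2K_0$. $\square$

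Now let $\bar x$ be a relaxed local solution with value $\alpha$. We use the following compactness condition.

**(H3)** There is a compact set $W$ that meets $\psi_{pmk}(x)$ for all $x\in X$ near $\bar x$.

This says that, relative to $X$, the map $\psi_{pmk}$ has nonempty values near $\bar x$ and is inner semicompact at $\bar x$. Define the compact sets
$$M_\alpha=\{w\in M\cap W:F(\bar x,w)=\alpha\},\qquad M_+=W\cap\operatorname{cl}\{w\in M:F(\bar x,w)>\alpha\}.$$
Their union is $\{w\in M\cap W:F(\bar x,w)\ge\alpha\}$. It is nonempty because $\varphi(\bar x)\ge\alpha$.

**(H4)** LICQ holds at every point of $M_\alpha\cup M_+$, and quadratic growth holds at every point of $M_\alpha$.

**Theorem 3.6.** *Let $\bar x$ be a relaxed local solution satisfying* (H3) *and* (H4). *There is a constant $K$ such that, for every $d\in T_X(\bar x)$, some $w\in M_\alpha\cup M_+$ has the following properties.*

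(i) *$\xi(w)^\top d\le\xi(w^\circ)^\top d$ for every $w^\circ\in M$ that satisfies LICQ.*

(ii) *If $w\notin M_+$, then $\zeta(w;1,\mu,\nu)^\top d\ge0$ for some signed adjoint triple at $w$, and also for some adjoint triple at $w$ with $|\mu|+|\nu|\le K$.*

*Proof.* Cover $M_\alpha$ by finitely many neighborhoods from Theorem 3.5, and let $K$ be the largest of their constants ($K=0$ if $M_\alpha=\emptyset$).

Take $x_k=\bar x+t_kd+o(t_k)$ in $X$ and $w_k\in\psi_{pmk}(x_k)\cap W$. Then $F(x_k,w_k)\ge\alpha$ for large $k$. Along a subsequence, $w_k\to w\in S(\bar x)\cap W$, and $F(\bar x,w)\ge\alpha$.

Let $w^\circ\in M$ satisfy LICQ; such a point exists by (H4). Let $u^\circ$ be its coordinate vector in a chart at $w^\circ$. Since $\Psi(x_k,u^\circ)\in S(x_k)$, Lemma 3.4 gives
$$f(x_k,w_k)\le\tilde f(x_k,u^\circ)=v+t_k\xi(w^\circ)^\top d+o(t_k).$$
Hence $w\in M$, and so $w\in M_\alpha\cup M_+$. In a chart at $w$, with $u_k=\Phi(x_k,w_k)$, we have
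$$f(x_k,w_k)=\tilde f(\bar x,u_k)+t_k\xi(w)^\top d+o(t_k)\ge v+t_k\xi(w)^\top d+o(t_k).$$
The two estimates prove (i).

If $w\notin M_+$, then $F(\bar x,\cdot)\le\alpha=F(\bar x,w)$ on $M$ near $w$. Theorem 3.5 gives (ii). $\square$

Separation turns this directional condition into a multiplier rule.

**Theorem 3.7.** *Let $\bar x$ be a relaxed local solution satisfying* (H3) *and* (H4), *and let the top level be regular at $\bar x$. Fix any $w^\circ\in M$ that satisfies LICQ. Then there are points $w_1,\dots,w_{n+1}\in M_\alpha\cup M_+$, adjoint triples $(\sigma_l,\mu_l,\nu_l)$ at $w_l$, numbers $\gamma_l\ge0$, and $\beta\ge0$ with $\beta^\top g_1(\bar x)=0$, such that*

$$\sum_{l=1}^{n+1}\Big[\zeta(w_l;\sigma_l,\mu_l,\nu_l)+\gamma_l\big(\xi(w^\circ)-\xi(w_l)\big)\Big]+\nabla g_1(\bar x)^\top\beta=0,\qquad\sum_{l=1}^{n+1}(\sigma_l+\gamma_l)=1.\tag{3.11}$$

*Here $\sigma_l=0$ unless $w_l\in M_\alpha$, $\gamma_l=0$ unless $w_l\in M_+$, and $|\mu_l|+|\nu_l|\le K\sigma_l$.*

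*If some $\hat d\in T_X(\bar x)$ satisfies $\xi(w^\circ)^\top\hat d<\xi(w)^\top\hat d$ for all $w\in M_+$, then $\sum_l\sigma_l>0$.*

*Proof.* Let $Z$ consist of the vectors

- $\xi(w^\circ)-\xi(w)$ with $w\in M_+$;
- $\zeta(w;1,\mu,\nu)$ with $w\in M_\alpha$, $(1,\mu,\nu)$ adjoint at $w$, and $|\mu|+|\nu|\le K$.

By Lemma 3.4, $\eta$ is continuous on $M_\alpha\cup M_+$. An index that is inactive, is fixed, or has $\eta_i\ne0$ at a point keeps that property at nearby points. So (3.1) and (3.2) pass to limits, and $Z$ is compact.

By Theorem 3.6, for each $d\in T_X(\bar x)$ some element of $Z$ has a nonnegative inner product with $d$. Suppose that $0$ lies outside the closed convex set $\operatorname{co}Z+N$. Strict separation gives a vector $d$ in the polar of $N$, that is, in $T_X(\bar x)$, whose inner product with every element of $Z$ is negative. This is a contradiction. Hence $0\in\operatorname{co}Z+N$, and Carathéodory's theorem gives (3.11).

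If all $\sigma_l$ vanish, so do all $\mu_l$ and $\nu_l$. The left side of the first equation in (3.11) then has a negative inner product with $\hat d$, which is impossible. $\square$

We can now state the main theorem, which concerns the solution concept of [9].

**Theorem 3.8.** *Assume* (H1)–(H3). *Let $\bar x$ be a local pessimistic solution of PTOPM at which the top level is regular. Suppose that LICQ and quadratic growth hold at every point of $\psi_{pmk}(\bar x)\cap W$. Then there are $w_1,\dots,w_{n+1}\in\psi_{pmk}(\bar x)$, triples $(\sigma_l,\mu_l,\nu_l)$ satisfying (3.1) and (3.2) at $w_l$, and $\beta\ge0$, such that*

$$\sum_{l=1}^{n+1}\Big[\sigma_l\nabla_xF(\bar x,w_l)-\nabla^2_{xw}L(\bar x,w_l)\mu_l-\nabla_xG(\bar x,w_l)^\top\nu_l\Big]+\nabla g_1(\bar x)^\top\beta=0,\tag{3.12}$$
$$\sigma_l\ge0,\qquad\sum_{l=1}^{n+1}\sigma_l=1,\qquad\beta^\top g_1(\bar x)=0.\tag{3.13}$$

*In the $l$th term, $L$ is formed with $\eta(w_l)$. If $\psi_{pmk}(\bar x)\cap W$ is finite, the triples can be chosen to satisfy (3.3) as well.*

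*Proof.* Here $\alpha=\varphi(\bar x)$, $M_+=\emptyset$ and $M_\alpha=\psi_{pmk}(\bar x)\cap W$. The first assertion follows from Theorem 3.7.

Let $M_\alpha$ be finite. Let $\mathcal K\subset\mathbb R^{1+n}$ be the convex cone generated by the vectors $(\sigma,\zeta(w;\sigma,\mu,\nu))$, where $w\in M_\alpha$ and the triple is signed. The signed triples at each $w$ form a finite union of polyhedral convex cones, so $\mathcal K$ is finitely generated.

Thus $\{q:(1,q)\in\mathcal K\}+N$ is closed and convex. It is nonempty and contains $0$, by Theorem 3.6(ii) and the separation argument above. By Carathéodory's theorem for cones, the corresponding vector $(1,q)$ is a sum of at most $n+1$ generators. $\square$

The number $n+1$ is optimal. Take $X=\mathbb R^n$, $f_2=0$ and $f_1=x^\top y+|y|^2$, and let $y$ range over a regular simplex inscribed in the unit sphere of $\mathbb R^n$. At the solution $\bar x=0$, the worst-case reactions are the vertices, and $\zeta=\sigma y$. So (3.12) needs all $n+1$ vertices.

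In that example and the next three, the lower level is given by $f_3=z^2$ and $g_3=z-1$. It forces $z=\lambda=0$, and we omit these variables.

**Example 3.9** (the rule of [9] can fail). Let $X=[-1,1]$, $y\in\mathbb R\times[0,1]$ and
$$f_1=y_1-x+x^2,\qquad f_2=(y_1-x)^2 .$$
Then $\psi(x)=\{x\}\times[0,1]$ and $\varphi(x)=x^2$, so $\bar x=0$ is optimal. The reaction map is Lipschitz and locally bounded, and LICQ holds. Hence the hypotheses of [9, Theorem 3.9] are satisfied.

Condition (3.35) of [9] reads $\nabla_yf_1=\gamma\nabla_yf_2$, which here is $(1,0)=\gamma\,(0,0)$. So it fails. Theorem 3.8 holds with $\sigma=1$, $\mu=(\tfrac12,0)$ and $\nu=0$.

**Example 3.10** (quadratic growth without calmness). Let $X=[0,\tfrac1{20}]$ and $g_2=(-y_1,-y_2,y_3^2-1)$. With $e=y_1-y_3^2$, put
$$f_1=y_2-x-y_3^4,\qquad f_2=\tfrac12e^2+\tfrac45ey_2+\tfrac12y_2^2+\tfrac65y_1y_2+x(2e+y_2).$$
On the feasible set, $f_2(0,y)\ge(e^2+y_2^2)/10$. So $M=\{(t^2,0,t):|t|\le1\}$, and quadratic growth holds.

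For $x>0$ minimizers exist by the same bound. They satisfy $y_1y_2=0$, because $f_2$ is strictly concave in the direction $(1,-1,0)$. On $y_2=0$ we have $f_2\ge-2x^2$. On $y_1=0$, the function $f_2$ is strictly convex in $(y_3^2,y_2)$, with minimum $-\frac52x^2$ at $(\frac{10}3x,\frac53x)$. Thus
$$\varphi(x)=\tfrac23x-\tfrac{100}9x^2\ge0\quad\text{on }X.$$
So $\bar x=0$ is optimal, and its only worst-case reaction is $y=0$.

At that point (3.1) gives
$$\nu_1=\mu_1+2\mu_2,\qquad\nu_2=2\mu_1+\mu_2-\sigma,\qquad\zeta=-2\sigma-\nu_2 .$$
Theorem 3.8 holds with the signed triple $\sigma=1$, $\mu=(-\frac23,\frac13,0)$, $\nu=(0,-2,0)$.

The usual stability assumptions all fail here.

- The map $\psi$ is not lower semicontinuous at $0$.
- The value function constraint is not calm. Indeed $f_2(0,(0,t,0))=t^2/2$, while this point has distance $t$ from $M$.
- The stationarity system has no Lipschitz error bound. At $x=0$ we have $y_1\partial_1f_2+y_2\partial_2f_2+\frac12y_3\partial_3f_2=2f_2$, so stationary points near $0$ lie in $M$. At $(0,\frac45t^2,t)$ the gradient is $(\frac35t^2,0,\frac{18}{25}t^3)$. The KKT residual is $O(|t|^3)$, but the distance to $M$ is at least $\frac45t^2$.

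The example also shows that (3.3) cannot be strengthened to the M-type condition, which requires $\nu_i$ and $\nabla_wG_i^\top\mu$ to be both positive or to have product zero. Under that condition, $\nu_2<0$ forces $\mu_2=0$, then $\mu_1=0$, and so $\nu_2=-\sigma$. Hence $\zeta\le-\sigma$ for every such triple, and (3.12)–(3.13) cannot hold.

**Example 3.11** (LICQ cannot be replaced by the regularity conditions of [9]). Let $X=[-1,1]$ and
$$f_1=2y_1-x,\qquad f_2=-y_2,\qquad g_2=(y_2+y_1^2,\ y_2-y_1^2+2x^2).$$
Then $\psi(x)=\{(\pm x,-x^2)\}$ and $\varphi(x)=2|x|-x$, so $\bar x=0$ is optimal. The Aubin property and quadratic growth hold. The gradients of $g_2$ in $y$ are positively independent, so conditions (3.11) and (3.12) of [9] hold too.

However, $\nabla_xG=0$ and $\nabla^2_{xw}L=0$ at $\bar x=0$ for every $\eta$. Thus (3.12) reads $-1=0$.

We next show that quadratic growth is the exact requirement in the analytic case.

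**Theorem 3.12.** *Let $f^0,g_2,f_3,g_3$ be real analytic functions of $(y,z)$ alone, satisfying* (H2). *Suppose that the set $S=S(x)$ is nonempty and compact, and let $M$ be the set of minimizers of $f^0$ on $S$. At each point of $M$, assume LICQ and linear independence of the active gradients $\nabla_zg_3^j$. Take $n=1$ and $g_1(x)=-x$. The following are equivalent.*

(a) *Quadratic growth of $f^0$ holds at every point of $M$.*

(b) *For all $f_1\in C^1$ and $f_2\in C^2$ such that $f_2(0,\cdot)=f^0$ and $\bar x=0$ is a local pessimistic solution, (3.12)–(3.13) hold for some adjoint triples at worst-case reactions.*

*Proof.* Theorem 3.8 shows that (a) implies (b).

Suppose that quadratic growth fails at $w^0\in M$. Write $u=(y,z)$. Let $\Sigma$ and $\Sigma_0$ be the projections of $S$ and $M$ to the $u$-space, and put $\delta=\operatorname{dist}(\cdot,\Sigma_0)$.

By lower-level linear independence, $\lambda$ is a Lipschitz function of $u\in\Sigma$ near the projection of $w^0$. So $\operatorname{dist}(w,M)\le C\delta(u)$ for $w\in S$ near $w^0$. Hence there are $u_j\in\Sigma$ with
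$$0<\delta(u_j)\to0,\qquad f^0(u_j)-v=o(\delta(u_j)^2).$$

By Proposition 2.5(ii), the function
$$\omega(r)=\min\{f^0(u)-v:u\in\Sigma,\ \delta(u)=r\}$$
is defined and positive on some interval $(0,r_0)$, and $\omega(r)\sim Cr^\rho$. The points $u_j$ show that $\rho>2$.

Choose $b\in(2/\rho,1)$ and $a\in(2,b\rho)$. Take $\Delta$ from Proposition 2.5(i), extended by zero on $\Sigma_0$. Let $\chi\ge0$ be smooth, equal to $1$ on $[c_1,c_2]$, and supported in $[c_1/2,2c_2]$. Define
$$f_1(x,u)=-x+2\Big(\frac{2\Delta(u)}{c_1}\Big)^{1/b},\qquad f_2(x,u)=\begin{cases}f^0(u)-x^a\chi\big(\Delta(u)/x^b\big),&x>0,\\ f^0(u),&x\le0.\end{cases}$$

Since $1/b>1$ and $\nabla\Delta$ is bounded, $f_1$ is $C^1$. On the support of the perturbation in $f_2$, the distance $\delta$ is comparable to $x^b$. So its derivatives of order $i$ in $x$ and $j$ in $u$ are $O(x^{a-i-bj})$, uniformly in $u$. These tend to zero for $i+j\le2$. Thus $f_2$ is $C^2$ and $\nabla^2_{xu}f_2(0,\cdot)=0$.

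For small $x>0$,
$$\min_\Sigma f_2(x,\cdot)\le v+\omega(x^b)-x^a<v.$$
So every reaction has $\chi(\Delta/x^b)>0$. This gives $\Delta\ge c_1x^b/2$ and $f_1\ge x$. Therefore $\varphi(x)\ge x>0=\varphi(0)$, and $0$ is a local pessimistic solution.

At $x=0$ we have $\nabla_xF=-1$, $\nabla_xG=0$ and $\nabla^2_{xw}L=0$. Equation (3.12) becomes $-1-\beta=0$, which is impossible for $\beta\ge0$. So (b) fails. $\square$

## 4. Existence theorem of relaxed solution

The existence theorem of [9] assumes that $\psi_{kkt}$ is lower semicontinuous. Relaxed solutions exist without this assumption.

**Theorem 4.1.** *Let $X$ be nonempty and compact. Suppose that the sets $S(x)$, $x\in X$, are nonempty and lie in a common bounded set. Then $\alpha=\inf_X\varphi$ is finite. Every minimizing sequence has a cluster point, and each such point is a relaxed local solution with value $\alpha$ that satisfies* (H3).

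*Proof.* Let $W$ be a compact set containing all $S(x)$, $x\in X$. The sets $S(x)$, $\psi_{kkt}(x)$ and $\psi_{pmk}(x)$ are nonempty and compact, which gives (H3). The function $F$ is bounded on $X\times W$, so $\alpha$ is finite. Cluster points exist because $X$ is compact. At any of them, the lower limit of $\varphi$ equals $\alpha$. $\square$

For linear-quadratic data, the growth hypothesis is automatic.

**Theorem 4.2.** *Suppose that, for each $x$, the functions $f_2,f_3$ are quadratic and $g_2,g_3$ are affine in $(y,z)$. The function $f_2$ need not be convex. Then quadratic growth holds at every reaction.*

*If, in addition, the hypotheses of Theorem 4.1 hold, then (3.11) holds at every cluster point $\bar x$ of a minimizing sequence at which the top level is regular and LICQ holds on $M_\alpha\cup M_+$.*

*Proof.* The map $G(\bar x,\cdot)$ is affine, so $S(\bar x)$ is a finite union of convex polyhedra. Given $w\in M$, take a cube around $w$ that meets only those polyhedra which contain $w$. Apply Proposition 2.4 to $f(\bar x,\cdot)-v$ on the intersection of each of them with the cube. The zero sets lie in $M$, so quadratic growth follows. The second assertion follows from Theorems 4.1 and 3.7. $\square$

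**Example 4.3.** The following problem has a jump of the kind found by Mirrlees [7]. Let $X=[-1,1]$ and
$$f_1=x+y,\quad f_2=xy-z^2,\quad g_2=(y-1,-y-1),\quad f_3=(z-y)^2,\quad g_3=z-2.$$
Then $z=y$. The reaction is $y=-1$ for $x>0$ and $y=1$ for $x<0$, and both are reactions at $x=0$. So $\varphi(x)=x-1$ for $x>0$ and $\varphi(x)=x+1$ for $x\le0$.

The infimum $\alpha=-1$ is not attained, and $\bar x=0$ is a relaxed solution. The set $M_\alpha$ consists of the reaction with $y=-1$, and $M_+$ of the reaction with $y=1$. Here $\zeta=\sigma$ and $\xi(w)=y$. With $w^\circ\in M_\alpha$, the rule (3.11) reads $\sigma-2\gamma=0$. It holds with $\sigma=\frac23$ and $\gamma=\frac13$, and it cannot hold without the $\gamma$-term.

## 5. Conclusions

Under (H1)–(H3) and top-level regularity, LICQ and quadratic growth at the worst-case reactions give an exact multiplier rule for PTOPM with $n+1$ reactions. A Fritz John version covers unattained infima. In the analytic setting of Theorem 3.12, quadratic growth is also necessary.

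We have proved the sign conditions (3.3) in the directional form of the rule, and in the summed form when there are finitely many worst-case reactions. We do not know whether they can always be imposed in the summed form.
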